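# Which Distributions Are Obtained by Pruning a Multiplicity Automaton?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiplicity automaton inferred from data may give negative weights to some words. Denis, Esposito and Habrard derive a distribution $p_r$ from such a series $r$ by pruning its negative branches and renormalizing. This distribution need not be rational, and we ask what it can be. If $r$ converges absolutely, we show that all the residuals of $p_r$ are bounded by a constant multiple of a single language generated by a probabilistic deterministic automaton. For the distribution of the runs of any probabilistic machine with stacks, this condition is also sufficient, and we determine the optimal rate of convergence of $r$. It follows that, up to erasing and renaming letters, the supports obtained with rational weights are exactly the nonempty recursively enumerable languages in which every prefix has a completion of bounded length. For general pseudo-stochastic rational languages, no restriction remains and $p_r$ may even lose mass. Up to erasing and renaming, a fixed automaton with three states produces every distribution on words as its initial vector varies. Two states do not suffice.

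## 1 Introduction

Multiplicity automata (MA) are convenient hypotheses in probabilistic grammatical inference, since they can be estimated by linear algebra. The estimate is a rational series $r$ which may take negative values. Denis, Esposito and Habrard [4] proposed to sample from it letter by letter, discarding the continuations of negative weight and renormalizing the others. They proved that this defines a stochastic language $p_r$ when $r$ converges absolutely to 1, as the outputs of their algorithm DEES eventually do. Clipping of this kind is also used to sample from signed tensor networks [13].

Habrard, Denis and Esposito [6] applied the construction to a larger, decidable class, the *pseudo-stochastic rational languages*. They showed that $p_r$ can fail to be rational and that the equality $p_r=p_{r'}$ is undecidable. Pruning therefore adds expressive power to the automaton. To our knowledge, how much it adds has not been studied.

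We answer this question in two settings. A *projection* is a map that erases some letters and renames the others.

First, suppose that $r$ converges absolutely. We prove that

$$\sum_{v}\ \sup_{u}\ \frac{p_r(uv\Sigma^*)}{p_r(u\Sigma^*)}<\infty .$$

We then prove a converse on a Turing-complete class. The distribution of the runs of a probabilistic machine with stacks is the pruning of an absolutely convergent rational series if and only if this sum is finite. We deduce an exact description of the projected supports: they can be undecidable, but they cannot be $\{a^nb^n:n\ge 0\}$. We also obtain a sharp threshold. A process that writes a random binary word and then repeats it backwards can be realized if and only if it gives up before each repeated letter with probability greater than $1/2$.

Second, we consider all pseudo-stochastic rational languages. It is stated in [6] that $p_r$ is still a stochastic language. We give a two-state counterexample, which does not affect the guarantees proved for DEES. We then show that, with rational weights, the projections of the $p_r$ are exactly the lower semicomputable semimeasures. Three states are necessary and sufficient.

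The closest earlier work concerns this second setting. Piecewise affine maps of the plane simulate Turing machines [7, 9], as do recurrent networks [12] and linear attention models [14]. We borrow the coding of stacks by Cantor sets from [7, 9, 12]. Nowak et al. [10] simulate a class of probabilistic Turing machines by recurrent language models with an erasable symbol, using a nonlinear recurrence whose dimension depends on the machine. Loss of mass in recurrent language models is studied in [5] and is undecidable [3]. In our setting the recurrence is linear, the tests are dictated by the transition matrices, and the dimension is optimal. We know of no counterpart in these works to our results on absolutely convergent series.

Section 2 fixes the notation. Section 3 treats absolutely convergent series and Section 4 the general case. The two main constructions are given in the Annex.

## 2 Definitions and notations

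### 2.1 Rational series and pruning

Let $\Sigma$ be a finite alphabet, let $\varepsilon$ be the empty word, and write $t^+=\max(t,0)$. A *semimeasure* is a function $p:\Sigma^*\to[0,1]$ of total mass at most 1. It is a *stochastic language* if its mass is 1. Its *residuals* are then $u^{-1}p(v)=p(uv)/p(u\Sigma^*)$, for $p(u\Sigma^*)>0$. A stochastic language is generated by a probabilistic deterministic automaton (PDA) iff it has finitely many residuals. In that case its mean word length is finite.

An MA $A$ with $n$ states consists of a row vector $\iota$, matrices $M_x$ of size $n\times n$ for $x\in\Sigma$, and a column vector $\tau$. It computes the *rational series* $r(w)=\iota M_w\tau$, where $M_{x_1\cdots x_k}=M_{x_1}\cdots M_{x_k}$. The series is *$\mathbb Q$-rational* if the weights can be chosen rational. Rational series are closed under pointwise products and include the characteristic functions of regular languages [2].

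Let $\rho(A)$ be the spectral radius of $M=\sum_xM_x$. If $\rho(A)<1$, put

$$s=(I-M)^{-1}\tau,\qquad g(u)=r(u\Sigma^*)=\iota M_us .$$

Following [6], $r$ is *pseudo-stochastic* if it is computed by an MA with $\rho(A)<1$ and $g(\varepsilon)=1$. We also put

$$\rho_1(r)=\limsup_{t\to\infty}\Big(\sum_{|w|=t}|r(w)|\Big)^{1/t}.$$

The next lemma is standard; see [1] for a study of absolute convergence. Matrices carry the Euclidean operator norm.

**Lemma 1.** *Let $A$ be a minimal MA computing $r$, and let $a_t=\sum_{|v|=t}\|M_v\|$. Then $a_t^{1/t}\to\rho_1(r)$. The series $r$ converges absolutely iff $\rho_1(r)<1$, and in that case $\rho(A)<1$.*

*Proof.* By minimality, the vectors $\iota M_u$ span the whole space, and so do the vectors $M_w\tau$ [2]. Each entry of $M_v$ is therefore a fixed finite linear combination of values $r(uvw)$. Conversely, $|r(v)|\le\|\iota\|\,\|M_v\|\,\|\tau\|$. So the two growth rates agree, and absolute convergence implies $a_t\to0$. The remaining claims follow from $a_{t+t'}\le a_ta_{t'}$ and $\|M^t\|\le a_t$. ∎

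Let $r$ be pseudo-stochastic. A word is *live* if $g$ is positive on all its prefixes, including itself. For a live word $u$, let

$$\lambda_u=r(u)^++\sum_{x\in\Sigma}g(ux)^+ .$$

The *sampler* of $r$ starts from $\varepsilon$. Having written $u$, it stops with probability $r(u)^+/\lambda_u$ and appends $x$ with probability $g(ux)^+/\lambda_u$. Let $P(u)$ be the probability that it reaches $u$. The *pruning* of $r$ is the probability $p_r(u)$ that it stops at $u$. This is the function computed by Algorithm 2 of [6].

Since $g(u)=r(u)+\sum_xg(ux)$, we have $\lambda_u\ge g(u)$. Hence

$$\frac{P(uv)}{P(u)}\le\frac{g(uv)}{g(u)}\qquad\text{whenever $uv$ is live.}\tag{1}$$

If $r$ converges absolutely, then $\sum_{|u|=t}P(u)\le\sum_{|w|\ge t}|r(w)|\to0$. In that case $p_r$ is a stochastic language, as shown in [4], and $P(u)=p_r(u\Sigma^*)$.

### 2.2 Projections and machines

A *projection* is a morphism $\pi:\Sigma^*\to\Delta^*$ sending each letter to a letter or to $\varepsilon$. The projection of a semimeasure $p$ is $\pi p(y)=\sum_{\pi(w)=y}p(w)$.

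A *machine* has a finite control graph, an initial control state, and finitely many stacks. Each stack is an infinite sequence over $\{-1,1\}$. One control state is the *halting state* and has no outgoing transition. Every other control state has one of three types.

- A *toss* state has one or more outgoing transitions, with positive rational probabilities summing to 1.
- A *push* state has one transition, which pushes a given bit on a given stack.
- A *pop* state has two transitions, labelled $-1$ and $1$. It removes the top bit of a given stack and follows the corresponding transition.

A transition may output a letter of $\Delta$, which defines a projection on words of transitions. The machine is *finitary* if its initial stacks are ultimately constant. Since two stacks simulate a tape, finitary machines can simulate all probabilistic Turing machines with fair coins. Arbitrary initial stacks provide an infinite advice string.

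Let $\omega(x)$ be the probability of $x$ if $x$ is a toss transition, and 1 otherwise. Extend $\omega$ multiplicatively to words. A *run* is a word of transitions that the machine can perform from its initial configuration. If the machine halts almost surely, its *trace language* is the stochastic language equal to $\omega$ on halting runs and to 0 elsewhere. The output distribution is a projection of the trace language.

## 3 Pruning absolutely convergent series

**Definition 1.** The *envelope* of a stochastic language $p$ is

$$E_p(v)=\sup_{u:\ p(u\Sigma^*)>0}\frac{p(uv\Sigma^*)}{p(u\Sigma^*)} .$$

We say that $p$ is *dominated* if $\sum_vE_p(v)<\infty$.

Sums of suprema of this kind are familiar in universal coding [11]. Clearly $E_p\le1$ and $E_p(vw)\le E_p(v)E_p(w)$. The numbers $\Psi_t=\sum_{|v|=t}E_p(v)$ are thus submultiplicative, and we can define

$$\gamma(p)=\lim_t\Psi_t^{1/t}=\inf_{t\ge1}\Psi_t^{1/t}.$$

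The language $p$ is dominated iff $\gamma(p)<1$. The next lemma explains the name.

**Lemma 2.** *A stochastic language $p$ is dominated iff there are a constant $C$ and a language $d$ generated by a PDA such that every residual of $p$ is at most $Cd$. Every projection of a dominated language is dominated.*

*Proof.* Suppose that $\Psi_T<1$. Write each word as $v=v_1\cdots v_kz$ with $|v_i|=T$ and $|z|<T$, and put

$$d(v)=\frac1C\prod_{i=1}^kE_p(v_i),\qquad C=\frac{|\Sigma^{<T}|}{1-\Psi_T}.$$

Then $d$ is a stochastic language. Its residual at $u$ depends only on the last incomplete block of $u$, so $d$ is generated by a PDA. Moreover, $u^{-1}p(v)\le E_p(v)\le Cd(v)$. Conversely, a bound $Cd$ on the residuals gives $E_p(v)\le Cd(v\Sigma^*)$, which is summable because $d$ has finite mean length.

Now let $\pi$ be a projection. Let $U_y$ be the set of words with image $y$ that have no proper prefix with image $y$. Then

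$$\pi p(y\Delta^*)=\sum_{u\in U_y}p(u\Sigma^*),\qquad \pi p(yz\Delta^*)\le\sum_{u\in U_y}\ \sum_{\pi(v)=z}p(uv\Sigma^*).$$

Hence $E_{\pi p}(z)\le\sum_{\pi(v)=z}E_p(v)$, and we sum over $z$. ∎

Inequality (1) does not directly bound the envelope of $p_r$, because its denominator can be very small.

**Example.** The series used in [6] to obtain a non-rational $p_r$ has
$$g(u)=\tfrac12\rho^{|u|}\big(3\alpha^{|u|_a}-\beta^{|u|_b}\big),\qquad \alpha>\beta>1 .$$
If $\log\alpha/\log\beta$ is irrational, there are live words $u=a^ib^j$ with $3\alpha^i/\beta^j$ arbitrarily close to 1. The ratio $g(ua)/g(u)$ is then unbounded on live words.

We get around this by applying (1) from a well-chosen prefix of $v$. The dimension count is of the kind used in pumping lemmas for rational series [2].

**Proposition 1.** *Let $r$ be a rational series which converges absolutely to 1. Then $\gamma(p_r)\le\rho_1(r)<1$. In particular, $p_r$ and all its projections are dominated.*

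*Proof.* Take a minimal MA for $r$, with $n$ states. Fix $\theta>\rho_1(r)$ and write $E=E_{p_r}$. For a word $v$, let $v[i]$ be its prefix of length $i$, and let $s_v=M_vs$. Thus $g(uv)=\iota M_us_v$. For $k\le|v|$, put

$$V_k(v)=\operatorname{span}\{s_{v[0]},\dots,s_{v[k]}\}.$$

For fixed $k$, there are only finitely many such generating families. So there is a constant $C_k$ such that every $z\in V_k(v)$ can be written as $\sum_{i\le k}c_is_{v[i]}$ with $\sum_i|c_i|\le C_k\|z\|$. We claim that

$$s_v\in V_k(v)\quad\Longrightarrow\quad E(v)\le C_k\|s_v\|.\tag{2}$$

It suffices to consider words $u$ such that $uv$ is live. The numbers $g(u\,v[i])$, $i\le k$, are then positive. Let the largest be attained at $i=j$. Expanding $s_v$ gives

$$g(uv)=\sum_{i\le k}c_i\,g(u\,v[i])\le C_k\|s_v\|\,g(u\,v[j]).$$

By (1), applied from the word $u\,v[j]$,

$$\frac{P(uv)}{P(u)}\le\frac{P(uv)}{P(u\,v[j])}\le\frac{g(uv)}{g(u\,v[j])}\le C_k\|s_v\|.$$

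This proves (2).

By Lemma 1, $a_t\theta^{-t}\to0$. We can therefore choose successively $0=k_0<k_1<\dots<k_n$ such that

$$C_{k_{j-1}}\,\|s\|\,a_{k_j}\,\theta^{-k_j}\le\frac1{2n}\qquad(1\le j\le n).$$

Let $W$ be the set of words $v$ for which there is a $j\in\{1,\dots,n\}$ with $|v|=k_j$ and $s_v\in V_{k_{j-1}}(v)$. By (2),

$$\sum_{v\in W}E(v)\,\theta^{-|v|}\le\frac12 .$$

Every word $w$ of length at least $k_n$ has a prefix in $W$. Otherwise, since $s\ne0$, the $n+1$ vectors $s_{w[k_0]},\dots,s_{w[k_n]}$ would be linearly independent in $\mathbb R^n$. Hence every word is a product of words of $W$ followed by a word of length less than $k_n$. By submultiplicativity,

$$\sum_wE(w)\,\theta^{-|w|}\le\Big(\sum_{l\ge0}2^{-l}\Big)\sum_{|z|<k_n}\theta^{-|z|}<\infty .$$

Thus $\gamma(p_r)\le\theta$ for every $\theta>\rho_1(r)$. The claim on projections follows from Lemma 2. ∎

For trace languages, domination is the only obstruction, and the bound on the rate is optimal. No auxiliary letters are needed.

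**Proposition 2.** *The trace language $p$ of a machine is the pruning of an absolutely convergent rational series iff it is dominated. In that case,*

$$\gamma(p)=\inf\{\rho_1(r):\ r\text{ is rational, converges absolutely to 1, and }p_r=p\}.$$

*If the machine is finitary, $\mathbb Q$-rational series suffice.*

*Proof.* See Annex 6.1. ∎

We shall apply this through a simple test. If the sum of $\omega$ over all paths of the control graph is finite, then the machine halts almost surely and its trace language is dominated. Indeed, $E_p\le\omega$, and $E_p$ vanishes outside the paths.

Our first application shows that domination asks for more than fast termination. For a rational $c\in(0,1)$, define a stochastic language $\mu_c$ as follows. Draw letters uniformly from $\{a,b,\#\}$ until a word $w\#$ is obtained. Then write the letters of $w$ in reverse order, giving up before each of them with probability $1-c$. For every $c$, the lengths under all the residuals of $\mu_c$ satisfy a common exponential tail bound.

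**Proposition 3.** *The language $\mu_c$ is a projection of the pruning of an absolutely convergent rational series iff $c<1/2$.*

*Proof.* Let $v\in\{a,b\}^t$. After the reversal of $v$ followed by $\#$, the continuation $v$ has probability $c^t$. Hence $\Psi_t\ge(2c)^t$, and Proposition 1 forces $c<1/2$.

Conversely, take a machine with two stacks, initially filled with 1. Its first loop draws and outputs a letter. Unless the letter is $\#$, it stores it on the first stack and pushes $-1$ on the second. Its second loop pops the second stack and halts if it finds 1. Otherwise it halts with probability $1-c$, and with probability $c$ it pops and outputs a letter from the first stack.

One turn of the first loop has total weight $2/3$, and one turn of the second has total weight $2c$. If $c<1/2$, the test applies and Proposition 2 concludes. ∎

We now turn to supports. A language $L\subseteq\Delta^*$ has *bounded completions* if there is an integer $T$ such that, for every prefix $y$ of a word of $L$, some word $z$ with $|z|\le T$ satisfies $yz\in L$.

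**Proposition 4.** *Let $L\subseteq\Delta^*$ be nonempty. There are a projection $\pi$ and an absolutely convergent rational series $r$ with $\operatorname{supp}(\pi p_r)=L$ iff $L$ has bounded completions. The series can be chosen $\mathbb Q$-rational iff, in addition, $L$ is recursively enumerable.*

*Proof.* By Proposition 1, $\pi p_r$ satisfies $\Psi_T<1$ for some $T$. After any prefix, it therefore stops within $T$ letters with positive probability, so $L$ has bounded completions. If the weights are rational, $p_r(w)$ can be computed exactly, and $L$ is recursively enumerable.

Conversely, let $L$ have completions of length at most $T$. We build a machine that can enumerate $L$, by a program if $L$ is recursively enumerable and from its initial stacks otherwise. It stores on its stacks the word $y$ output so far. It keeps in its finite control a word $z\in\Delta^{\le T}$ with $yz\in L$. It repeats the following round.

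1. Draw $a\in\Delta\cup\{\varepsilon\}$ and $z'\in\Delta^{\le T}$ uniformly.
2. Search for $yaz'$ in the enumeration of $L$.
3. If it is found, output $a$ and replace $z$ by $z'$ in a single transition, then update the stored copy of $y$.

Before each elementary step of this program, insert a toss which, with probability $2/3$, abandons the computation, outputs $z$ and halts.

The final output always belongs to $L$, and every word of $L$ is output with positive probability. The transitions leaving a control state have total weight at most 2. So a step and its inserted toss continue the computation with total weight at most $2/3$, and the sum of $\omega$ over all paths is finite. Proposition 2 concludes. ∎

For instance, $\{a^nb^n:n\ge0\}$ is never obtained. The language $a^*b\cup\{a^n:n\in H\}$ is obtained with rational weights for every recursively enumerable set $H$.

## 4 Pruning pseudo-stochastic rational languages

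The condition $\rho(A)<1$ can hold because of cancellations with branches that the sampler never enters. It does not force the sampler to stop.

**Example.** Let

$$\iota=(1,0),\qquad M_a=I,\qquad M_b=\begin{pmatrix}0&1\\-1&-2\end{pmatrix},\qquad\tau=\begin{pmatrix}0\\1\end{pmatrix}.$$

Then $(M_a+M_b)^2=0$ and $s=(1,0)^{\mathsf T}$, so $r$ is pseudo-stochastic. For every $k$, we have $g(a^k)=1$ and $r(a^k)=g(a^kb)=0$. The sampler writes $a$ forever, and $p_r=0$.

One more state gives all the behaviours of machines.

**Proposition 5.** *For every machine with two stacks and transition set $\Sigma_0$, there is a pseudo-stochastic language over an alphabet $\Sigma\supseteq\Sigma_0$, computed by an MA with three states, with the following property. After the letters outside $\Sigma_0$ are erased, the finite or infinite word written by the sampler has the law of the machine's execution. Almost surely, the sampler stops iff this execution halts.*

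*The matrices $M_x$ and the vector $\tau$ are rational and do not depend on the initial stacks. For a finitary machine, $\iota$ is rational and computable from the initial stacks.*

*Proof.* See Annex 6.2. ∎

A semimeasure is *lower semicomputable* if its values are limits of nondecreasing sequences of rationals, computable uniformly in the word [8].

**Proposition 6.** *For every alphabet $\Delta$, there are fixed rational $3\times3$ matrices $M_x$, a rational vector $\tau$ and a projection $\pi$ such that:*

1. *every semimeasure on $\Delta^*$ equals $\pi p_r$ for some initial vector $\iota\in\mathbb R^3$;*
2. *every lower semicomputable semimeasure equals $\pi p_r$ for some $\iota\in\mathbb Q^3$.*

*Conversely, every projection of the pruning of a $\mathbb Q$-rational pseudo-stochastic language is lower semicomputable.*

*Proof.* We use the classical sampling procedure for semimeasures [8]. Write $\mu(y)=\sum_{i:\,y_i=y}c_i$, where the $y_i$ are words and the $c_i$ are nonnegative dyadic rationals. If $\mu$ is lower semicomputable, the sequence $(y_i,c_i)$ can be chosen computable.

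Take a fixed two-stack machine whose initial stacks contain either this sequence or a finite program generating it. The machine draws the bits of a uniform number $\xi\in[0,1]$ as needed. At the first $i$ with $\xi<c_1+\dots+c_i$, it outputs $y_i$ and halts. Its output semimeasure is $\mu$, and Proposition 5 applies.

For the converse, $\pi p_r(y)$ is the sum of a computable sequence of nonnegative rationals, uniformly in $y$. ∎

The number of states cannot be lowered, even with real weights and any number of auxiliary letters.

**Proposition 7.** *The stochastic language concentrated on the word $ab$ is not a projection of the pruning of a pseudo-stochastic language computed with at most two states.*

*Proof.* Suppose that it is. The sampler then stops almost surely. Along a word of positive probability, we find prefixes $u_1,u_2,u_3$ with images $\varepsilon,a,ab$, followed respectively by three moves: a letter with image $a$, a letter with image $b$, and stopping. The $i$-th move has positive weight at $u_i$. It has nonpositive weight at $u_j$ for $j\ne i$, since otherwise an output other than $ab$ would have positive probability.

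The three series $w\mapsto r(u_jw)/g(u_j)$ lie in a vector space of dimension at most 2, and each has sum 1. They therefore lie on an affine line, so one of them is a convex combination of the other two. The weight of a move is a linear function of the series. This contradicts the signs above. ∎

Finally, we sharpen the undecidability result of [6].

**Proposition 8.** *For pseudo-stochastic languages given by three-state MA with rational weights over a suitable fixed alphabet, it is undecidable whether $p_r$ is a stochastic language. It is also undecidable whether $p_r=p_{r'}$, even when $r$ and $r'$ converge absolutely.*

*Proof.* Apply Proposition 5 to a deterministic universal machine that enters its halting state by a single transition $x_0$. Then $p_r$ has mass 1 iff the machine halts, which proves the first claim.

For the second, choose a rational $\eta>0$ with $\eta\sum_x\|M_x\|<1$. Replace each $M_x$ by $\eta M_x$, and $\tau$ by $s-\eta Ms$. The new series $r$ converges absolutely. It has the same vector $s$, hence the same live words. Add a letter $x_0'$ with zero matrix, and obtain $r'$ by exchanging $x_0$ and $x_0'$. Then $p_r=p_{r'}$ iff no live word of $r$ contains $x_0$, that is, iff the machine does not halt. ∎

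## 5 Conclusion

Up to projection, the pruning of a pseudo-stochastic rational language can be any semimeasure, and three states are exactly what is needed. Absolute convergence still allows arbitrary computations, but it forces all the residuals under a multiple of a single PDA language. This condition characterizes the trace languages that can be obtained, and it determines the projected supports.

Our converse covers trace languages only. We do not know whether every dominated stochastic language of the form $p_r$ is a projection of the pruning of an absolutely convergent series. It would also be useful for inference to have good bounds on the size of the dominating PDA.

## 6 Annex

### 6.1 Proof of Proposition 2

Proposition 1 gives the necessity of domination and the lower bound on $\rho_1(r)$. It remains to prove the following statement.

*Let $p$ be the trace language of a machine with transition set $\Sigma$, and let $\gamma(p)<\theta<1$. There is a rational series $r$ of sum 1 with $\rho_1(r)\le\theta$ and $p_r=p$. It is $\mathbb Q$-rational if the machine is finitary.*

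The usual coding of a stack by one number in base $B$ is too costly here, since errors on the pruned branches grow by a factor $B$ at each pop. We spread each stack over $m$ registers, which reduces this factor to $B^{1/m}$.

**A regular language containing the runs.** For a run $u$, we have $p(u\Sigma^*)=\omega(u)$. Hence $E_p(v)=\omega(v)$ if $v$ is a factor of a run, and $E_p(v)=0$ otherwise.

Choose $\gamma_0\in(\gamma(p),\theta)$ and $T\ge1$ with $\Psi_T\le\gamma_0^T$. Let $R$ be the set of paths of the control graph that start at the initial state and whose factors of length $T$ are all factors of runs. The language $R$ is regular and contains all runs. Cutting words into blocks of length $T$ gives

$$\sum_{w\in R,\ |w|=t}\omega(w)\le|\Sigma|^T\,\Psi_T^{\lfloor t/T\rfloor}=O(\gamma_0^t).\tag{3}$$

For integers $B\ge3$ and $m\ge1$, put

$$\delta=\frac1{B-1},\qquad\kappa=\frac1{1-\delta},\qquad\beta=B^{1/m}.$$

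Choose first $B$ and then $m$ large enough that $\kappa\beta\gamma_0\le\theta$.

**The registers.** Represent a stack $b_1b_2\cdots$, with top $b_1$, by the numbers

$$\sigma_j=\sum_{l\ge0}b_{j+lm}B^{-l}\qquad(1\le j\le m).$$

Then $|\sigma_1-b_1|\le\delta$. The stack operations are the affine maps

$$\begin{aligned}
\text{push }b:&\quad(\sigma_1,\dots,\sigma_m)\mapsto(b+\sigma_m/B,\ \sigma_1,\dots,\sigma_{m-1}),\\
\text{pop }b:&\quad(\sigma_1,\dots,\sigma_m)\mapsto(\sigma_2,\dots,\sigma_m,\ B(\sigma_1-b)).
\end{aligned}$$

We add a register $h$, initially 1. A toss or push transition replaces $h$ by $h/\kappa$. A pop transition labelled $b$ replaces it by

$$\frac{h+\kappa b\sigma_1}{2\kappa},$$

where $\sigma_1$ is the first register of the stack concerned, before the pop.

Each letter thus acts on the registers by a rational affine map. We apply these maps along every word $w\in\Sigma^*$, whether or not it is a run. The final value $h(w)$ is a rational series. It is $\mathbb Q$-rational for a finitary machine, whose initial registers are rational. Define

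$$g(w)=\mathbf 1_R(w)\,\omega(w)\,\kappa^{|w|}\,h(w),\qquad r(w)=g(w)-\sum_{x\in\Sigma}g(wx).$$

Both series are rational over the same field as $h$.

**Convergence.** For a given stack, let $\nu=\max_j\beta^{-j}|\sigma_j|$. The update formulas show that any letter changes $\nu$ to at most $\beta\nu+1$. Since $\beta>1$, all stack registers are $O(\beta^t)$ after $t$ letters. A letter increases $|h|$ by at most $|\sigma_1|/2$, so $|h(w)|=O(\beta^{|w|})$ as well. By (3),

$$\sum_{|w|=t}|g(w)|=O\big((\kappa\beta\gamma_0)^t\big)=O(\theta^t).$$

Hence $\rho_1(r)\le\theta$. Telescoping gives $r(u\Sigma^*)=g(u)$, and in particular $r(\Sigma^*)=1$.

**The sampler.** Along a run, the stack registers have their intended values, and $0<h\le1$. The latter property is clearly preserved by tosses and pushes. At a correct pop, $1-\delta\le b\sigma_1\le1+\delta$, so the new value of $h$ is positive and at most $\big((1-\delta)+(1+\delta)\big)/2=1$. All runs are therefore live.

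Let $u$ be a run ending in the control state $q$. If $x$ does not leave $q$, then $ux\notin R$ and $g(ux)=0$. There are three cases.

- If $q$ is the halting state, then $r(u)=g(u)>0$, and the sampler stops.
- If $q$ is a toss or push state, then $g(ux)=\omega(x)g(u)$ for each transition $x$ leaving $q$, and $r(u)=0$. The sampler chooses $x$ with probability $\omega(x)$.
- If $q$ is a pop state, let $x$ be the correct transition and $x'$ the other one. Put
$$g_\pm=\tfrac12\,\omega(u)\,\kappa^{|u|}\big(h(u)\pm\kappa|\sigma_1|\big).$$
Then $g_++g_-=g(u)$. Since $\kappa|\sigma_1|\ge1\ge h(u)$, we have $g_+>0\ge g_-$. Now $g(ux)=g_+$, and the pair $(g(ux'),r(u))$ equals $(g_-,0)$ if $ux'\in R$ and $(0,g_-)$ otherwise. In both cases, the sampler chooses $x$.

The sampler thus follows the machine step by step, and $p_r=p$. ∎

### 6.2 Proof of Proposition 5

We place the control states far apart along a parabola, so that a line separates each of them from all the others. Near each control state, we choose coordinates in which the weights of its transitions define such lines.

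**Configurations.** Code each stack $b_1b_2\cdots$ by $\sum_{l\ge0}b_{l+1}3^{-l}$, and call the two codes $\sigma_1$ and $\sigma_2$. Each code is within $1/2$ of the top bit. The row vector $z=(1,\sigma_1,\sigma_2)$ lies in the compact set $Z=\{1\}\times[-3/2,3/2]^2$.

Pushing $b$ acts by $\sigma_i\mapsto b+\sigma_i/3$, and popping $b$ by $\sigma_i\mapsto3(\sigma_i-b)$. Every transition $x$ thus acts by $z\mapsto zT_x$ for a rational matrix $T_x$. We identify a column vector $f$ with the affine form $z\mapsto zf$.

Subdivide each transition $x$ by a new control state. The first half keeps the name, the operation and the probability of $x$. The second half is an auxiliary letter, with $T=I$ and $\omega=1$. Number all control states by distinct integers, and assign them the forms

$$\ell_q=\begin{cases}4+\sigma_1+\sigma_2&\text{if $q$ is an original state,}\\ 2+b\sigma_i&\text{if $q$ is the new state after popping $b$ from stack $i$,}\\ 1&\text{if $q$ is any other new state.}\end{cases}$$

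All these forms are at least $1/2$ on $Z$.

The *exit forms* of a state $q$ are the forms $f_x=\omega(x)T_x\ell_{q'}$, for the transitions $x:q\to q'$. We give the halting state $q_h$ the single exit form $f_h=1$. The possible cases are:

| State $q$ | $\ell_q$ | Exit forms |
|---|---|---|
| original toss, push or halting state | $4+\sigma_1+\sigma_2$ | the constants $\omega(x)$, or 1 |
| original state popping stack $i$ | $4+\sigma_1+\sigma_2$ | $f_b=3b\sigma_i-1$, for $b=\pm1$ |
| new state | $1$ or $2+b\sigma_i$ | $4+\sigma_1+\sigma_2$ |

On valid codes, $f_b$ is positive if the top bit of stack $i$ is $b$, and negative otherwise.

**Local coordinates.** For each $q$, we choose an invertible rational matrix $G_q$ with first column $\ell_q$ such that

$$(G_q^{-1}f)_3<0\quad\text{for every exit form $f$ of $q$.}\tag{4}$$

In the first and third rows of the table, the exit forms are positive multiples of one form $f$, which is linearly independent of $\ell_q$. We take $-f$ as third column and complete the basis. In the second row, $\ell_q,f_1,f_{-1}$ are linearly independent, and we take the columns $\ell_q$, $f_1-f_{-1}$ and $-f_1$.

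Let

$$U(t)=\begin{pmatrix}1&t&t^2\\0&1&2t\\0&0&1\end{pmatrix},\qquad s=\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad F_q=G_q\,U(qK),$$

where $K$ is a large integer. We have $U(t)U(t')=U(t+t')$ and $F_qs=\ell_q$. The configuration $(q,z)$ will be represented by the positive multiples of $zF_q$.

If $f$ is an exit form of $q$ and $q''\ne q$, then, uniformly for $z\in Z$,

$$zF_{q''}F_q^{-1}f=zG_{q''}\,U\big((q''-q)K\big)\,G_q^{-1}f=(q''-q)^2K^2\,(z\ell_{q''})\,(G_q^{-1}f)_3+O(K).$$

By (4), we can fix $K$ so that all these numbers are negative.

For each transition $x:q\to q'$, and for the initial configuration $(q_0,z_0)$, define

$$M_x=\omega(x)F_q^{-1}T_xF_{q'},\qquad\tau=F_{q_h}^{-1}f_h,\qquad\iota=\frac{z_0F_{q_0}}{z_0\ell_{q_0}}.$$

Then $\iota s=1$ and $M_xs=F_q^{-1}f_x$. At a vector $e=zF_q$ with $z\in Z$, the following properties hold.

- If $x:q\to q'$ leaves $q$, then $eM_xs=zf_x$ and $eM_x=\omega(x)(zT_x)F_{q'}$.
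- If $x$ does not leave $q$, then $eM_xs<0$.
- We have $e\tau=1$ if $q=q_h$, and $e\tau<0$ otherwise.

**Making the series pseudo-stochastic.** We may assume that there is a control state other than $q_h$. Then $e\tau$ takes both signs on the vectors $zF_q$, whereas $es$ is always positive. So $s$ and $s-\tau$ are linearly independent. Choose a rational row vector $\phi$ with $\phi s=1$ and $\phi(s-\tau)=0$, and put $N=(s-\tau)\phi$. Then $N^2=0$ and $(I-N)s=\tau$.

Add two auxiliary letters $\circ$ and $\dagger$, with

$$M_\circ=cI,\qquad M_\dagger=N-cI-\sum_xM_x,$$

where the sum ranges over the transitions. The vectors $e=zF_q$ with $z\in Z$ form a compact set on which $es\ge1/2$. We can therefore choose a positive integer $c$ such that $eM_\dagger s<0$ on this set.

The sum of all the letter matrices is now $N$. Hence $\rho(A)=0$, the vector $s$ equals $(I-N)^{-1}\tau$, and $r(\Sigma^*)=\iota s=1$.

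**The sampler.** Suppose that $\iota M_u$ represents a configuration $(q,z)$. The letter $\dagger$ is pruned. The letter $\circ$ leaves the configuration and all the next-move probabilities unchanged. The other moves of positive weight are exactly those available to the machine, with stopping available only at $q_h$. At a toss, their weights are proportional to $\omega(x)$.

At least one such move exists. After an almost surely finite number of letters $\circ$, the sampler therefore makes the next move of the machine with the correct probability. Erasing the auxiliary letters gives the required execution. Only $\iota$ depends on the initial stacks, and it is rational and computable from them when they are ultimately constant. ∎
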